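\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[lined,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Forward-Backward Splitting without Lower Curvature Bounds:
A Metric Baillon--Haddad Theorem and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case exponents of forward-backward splitting in geodesically complete Hadamard spaces with no lower curvature bound. The objective is $f+h$, bounded below, where $f$ has $L$-Lipschitz derivative along geodesics and $h$ is convex and lower semicontinuous. The step size is at most $1/L$, and we assume that steepest descent geodesics exist and that the steepness of $f$ is bounded on the iterates. The method needs $O(\eps^{-3})$ steps to find an $\eps$-critical point. It finds an $\eps$-minimizer in $O(\eps^{-2})$ steps if the objective is convex and level-bounded, and in $O(\eps^{-1/2})$ steps under a Polyak--{\L}ojasiewicz inequality. All three bounds are worse than in Euclidean space, and all three are attained on smooth three-dimensional Hadamard manifolds that depend on $\eps$. The main tool is a Baillon--Haddad theorem, with the Euclidean constant, for complete, geodesically complete, locally CAT$(\kappa)$ geodesic spaces. It also shows that in these spaces steepest descent for a smooth convex function with a minimizer keeps the rate $O(1/k)$. The loss is therefore caused by the splitting.
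\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C48, 49M27, 53C23. Secondary 90C25, 90C60.}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
 \mathop{\mathrm{minimize}}_{x\in G}\ F(x):=f(x)+h(x)
\end{equation}
on a geodesic metric space $(G,d)$. The function $f$ is smooth along geodesics. The function $h$ is convex, for example a Fr\'echet function or the indicator of a constraint set. Algorithm~\ref{alg:FB} takes an explicit step for $f$ and a proximal step for $h$. Here $|D|f$ is the steepness, the metric analogue of the norm of the gradient. The algorithm is the projected gradient method when $h$ is an indicator, and steepest descent when $h=0$.

\begin{algorithm}[ht]
\caption{Forward-backward (FB) method}\label{alg:FB}
\SetKwInOut{Init}{Initialization}
\Init{A point $x^0\in\dom h$ and a step size $t>0$.}
\For{$k=0,1,2,\dots$}{
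 Obtain $y^k$ by following a steepest descent geodesic of $f$ from $x^k$ for length $t\,|D|f(x^k)$.\\
 Set $x^{k+1}=\argmin_{z\in G}\bigl\{h(z)+\frac1{2t}d(z,y^k)^2\bigr\}$.}
\end{algorithm}

Proximal steps are well understood under an upper curvature bound alone \cite{Bac}. The analysis of explicit steps usually needs a \emph{lower} bound, which limits how fast geodesics spread. Such a bound is used in the rates for Riemannian gradient descent \cite{ZS,MRP} and projected gradient descent \cite{MRCP}. It is also used for explicit steps and splitting in Alexandrov spaces \cite{OP,KV}. It rules out branching geodesics, and on manifolds the estimates degenerate as it tends to $-\infty$. Some results do avoid it. On Hadamard manifolds, accumulation points of the projected gradient method are stationary \cite{FGGL}. A curvature-free linear rate for strongly convex problems is known if the proximal step is replaced by a different subproblem involving the logarithm map \cite[Proposition 5]{MRP}.

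Luke, Pinta and Yan \cite{LPY} have proposed a theory of explicit methods in uniformly convex metric spaces that uses only the restrictions of $f$ to geodesics. For $h=0$ they derive linear convergence from a sufficient decrease condition and a Polyak--{\L}ojasiewicz (P{\L}) inequality. They also show that smoothness along geodesics is restrictive at singular points, where Fr\'echet functions can fail to have it, and they leave the study of this function class open \cite[Section 5.2]{LPY}. This raises two questions. Does a condition on the scalar functions $f\circ\gamma$ control the \emph{whole} gradient, in a space without parallel transport? And what remains of the Euclidean rates when the terms that are not smooth are moved into $h$?

We answer both. The control is the same as in the Hilbert space theorem of Baillon and Haddad \cite{BH,BC}. As a consequence the FB method has rates in which the curvature does not appear, but its sufficient decrease is \emph{cubic} in the slope instead of quadratic. We show that this cannot be improved, even on smooth manifolds.

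\subsection{Spaces and functions}
Geodesics are minimizing and have constant speed. Local geodesics have these properties locally. We write $(1-\lambda)x_0\oplus\lambda x_1$ for the point with parameter $\lambda\in[0,1]$ on a geodesic from $x_0$ to $x_1$, and $B_r(x)$ for closed balls. A set is \emph{convex} if any two of its points are joined by a geodesic inside it.

\begin{assumption}[the space]\label{as:space}
The space $(G,d)$ is complete and geodesic, and:
\begin{enumerate}[(a)]
\item it is geodesically complete, that is, every nonconstant geodesic extends to a local geodesic defined on $\bbR$;
\item for every $c\in(0,2)$, every point has a neighborhood $V$ such that
\begin{equation}\label{eq:uc}
 d(x_\lambda,y)^2\le(1-\lambda)d(x_0,y)^2+\lambda d(x_1,y)^2-\tfrac c2\lambda(1-\lambda)d(x_0,x_1)^2
\end{equation}
for all $x_0,x_1,y\in V$ and all $x_\lambda=(1-\lambda)x_0\oplus\lambda x_1$.
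\end{enumerate}
\end{assumption}

Part (b) is $2$-uniform convexity with a constant that tends to $2$ at small scales. It holds in every locally CAT$(\kappa)$ space \cite[Proposition 3.1]{Ohta}, where $\kappa$ may depend on the point. A \emph{Hadamard space} is a complete geodesic space in which \eqref{eq:uc} holds globally with $c=2$. In such a space local geodesics are geodesics, distance functions are convex, and the proximal step of a proper, convex, lower semicontinuous function exists and is unique \cite{Bac,BrH}. Assumption~\ref{as:space} covers complete Riemannian manifolds, Hilbert spaces, Euclidean buildings and the space of phylogenetic trees.

\begin{definition}[smoothness along geodesics]
Let $U\subset G$ be open and convex, and let $\mu\le L$ be real numbers. The class $\Scal_{\mu,L}(U)$ consists of the continuous functions $f$ on $U$ such that, for every unit speed geodesic $\gamma$ in $U$, the function $f\circ\gamma$ has a Lipschitz derivative and $\mu\le(f\circ\gamma)''\le L$ almost everywhere.
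\end{definition}

The condition passes to local geodesics. The class $\Scal_{-L,L}(U)$ corresponds to the uniform Lipschitz gradient along geodesics of \cite{LPY}, and $\Scal_{0,L}(U)$ consists of its convex members. For a unit speed local geodesic $\eta$ starting at $x$, put
\[
 Df(x)[\eta]:=(f\circ\eta)'(0),\qquad |D|f(x):=\sup_\eta\bigl|Df(x)[\eta]\bigr|.
\]
By Assumption~\ref{as:space}(a), the set of values $Df(x)[\eta]$ is symmetric about $0$. We call $\eta$ a \emph{steepest descent geodesic} if $Df(x)[\eta]=-|D|f(x)$.

Such a geodesic exists if $G$ is boundedly compact and locally CAT$(\kappa)$; compare \cite[Proposition 4.3]{LPY}. Indeed, a minimizing sequence $\eta_n$ of fixed small length subconverges to a geodesic, and the derivatives of $f\circ\eta_n$ are uniformly Lipschitz, so they converge too. Steepest descent geodesics need not be unique. Our results apply to every sequence that Algorithm~\ref{alg:FB} can generate.

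Criticality for \eqref{eq:problem} is measured by the \emph{descending slope}
\[
 |\nabla F|(x):=\limsup_{z\to x}\frac{\max\{F(x)-F(z),0\}}{d(x,z)}.
\]

\subsection{Overview and main results}
On a manifold, the numbers $a$ and $b$ in the first theorem are the component of the gradient along $\gamma$ and the length of its normal component.

\begin{theorem}[metric Baillon--Haddad theorem]\label{th:BH}
Let Assumption~\ref{as:space} hold, let $f\in\Scal_{\mu,L}(U)$, and let $\gamma$ be a unit speed local geodesic in $U$. Define
\[
 a(s):=(f\circ\gamma)'(s),\qquad b(s):=\sqrt{|D|f(\gamma(s))^2-a(s)^2}.
\]
Then the plane curve $s\mapsto\bigl(a(s)-\frac{L+\mu}2s,\ b(s)\bigr)$ is $\frac{L-\mu}2$-Lipschitz. In particular:
\begin{enumerate}[(i)]
\item if $\mu=-L$, then $(a,b)$ is $L$-Lipschitz, and $|D|f$ is $L$-Lipschitz on $U$;
\item if $\mu=0$, then for all $s,s'$
\[
 (a(s')-a(s))^2+(b(s')-b(s))^2\le L(s'-s)(a(s')-a(s)).
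\]
\end{enumerate}
\end{theorem}

Quadratic functions on $\bbR^2$ show that the constant is optimal. The closest earlier result in singular spaces that we know of is the work of Lytchak and Schroeder \cite{LS} on affine functions, the case $\mu=L=0$.

\begin{theorem}[cubic decrease and complexity of the FB method]\label{th:FB}
Let $G$ be a geodesically complete Hadamard space, let $f\in\Scal_{-L,L}(G)$ with $L>0$, and let $h$ be proper, convex and lower semicontinuous. Let $(x^k)$ be generated by Algorithm~\ref{alg:FB} with $t\in(0,1/L]$, and put $S_k:=|\nabla F|(x^k)$. Then
\begin{equation}\label{eq:cubic}
 F(x^k)-F(x^{k+1})\ge\frac1{60}\min\Bigl\{tS_{k+1}^2,\ \frac{S_{k+1}^3}{L\,|D|f(x^{k+1})}\Bigr\},
\end{equation}
where the second entry is omitted if its denominator vanishes.

Suppose also that $F_*:=\inf F>-\infty$ and $|D|f(x^k)\le M$ for all $k$. Put $\Delta_k:=F(x^k)-F_*$, let $\Delta_0>0$ and $\eps>0$, and set $n:=\max\{0,\lceil\log_2(\Delta_0/\eps)\rceil\}$.
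\begin{enumerate}[(i)]
\item We have $\min_{1\le j\le k}S_j\le\eps$ whenever
\[
 k\ge60\Delta_0\Bigl(\frac1{t\eps^2}+\frac{LM}{\eps^3}\Bigr).
\]
\item If $F$ is convex and the iterates stay within distance $D$ of a minimizer, then $\Delta_k\le\eps$ whenever
\[
 k\ge n+\frac{120D^2}{t\eps}+\frac{80LMD^3}{\eps^2}.
\]
\item If the P{\L} inequality $S_k^2\ge2\nu\Delta_k$ holds for some $\nu>0$ and all $k$, then $\Delta_k\le\eps$ whenever
\[
 k\ge n\Bigl(1+\frac{30}{\nu t}\Bigr)+\frac{73LM}{\nu^{3/2}\eps^{1/2}}.
\]
\end{enumerate}
\end{theorem}

The constants $M$ and $D$ exist if $F$ is convex and $\{F\le F(x^0)\}$ is bounded. In each bound the term containing $M$ has no Euclidean counterpart. The next theorem shows that the exponent of $\eps$ in this term is exact.

\begin{theorem}[sharpness of the exponents]\label{th:sharp}
There are absolute constants $c_0,\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$, each statement below holds for some instance of \eqref{eq:problem} and all $t\in(0,1]$. In each instance $G$ is a smooth three-dimensional Hadamard manifold, $f\in\Scal_{0,2}(G)$ is $C^\infty$, $h$ is proper, convex and lower semicontinuous, $|D|f\le11$ on $\dom h$, and $\Delta_0\le1$.
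\begin{enumerate}[(i)]
\item $S_k>\eps$ for all $k\le c_0\eps^{-3}$.
\item $h$ is the indicator of a geodesic segment of length at most $2$, and $\Delta_k>\eps$ for all $k\le c_0\eps^{-2}$.
\item $F$ is $1$-strongly convex and satisfies the P{\L} inequality with $\nu=1$, and $\Delta_k>\eps$ for all $k\le c_0\eps^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus the worst-case rate of the projected gradient method on bounded convex sets, over all Hadamard manifolds, is of order $k^{-1/2}$. Strong convexity does not give the FB method a curvature-free linear rate. Without the backward step, on the other hand, the Euclidean rate survives in singular spaces.

\begin{theorem}[steepest descent]\label{th:SD}
Let Assumption~\ref{as:space} hold. Let $f:G\to\bbR$ be continuous with a minimizer $x^*$, and let $f\in\Scal_{0,L}(U)$, where $L>0$ and $\{f\le f(x^0)\}\subset U$. Let $(x^k)$ be generated by Algorithm~\ref{alg:FB} with $h=0$ and $t\in(0,2/L)$. Put $T_k:=t\bigl(k+\frac2{2-tL}\bigr)$. Then
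\begin{equation}\label{eq:SD}
 d(x^k,x^*)^2+2T_k\bigl(f(x^k)-f(x^*)\bigr)+T_k^2\,|D|f(x^k)^2\le C\,d(x^0,x^*)^2,
\end{equation}
where $C$ depends only on $tL$, and $C=21/2$ works for $tL\le1$. The iterates converge to a minimizer if $G$ is boundedly compact. They converge weakly to a minimizer if $G$ is a Hadamard space.
\end{theorem}

Weak convergence to $\bar x$ means that $\bar x$ is the asymptotic center of every subsequence.

\section{Steepness and gradient curves}
In this section and the next, Assumption~\ref{as:space} holds and $f\in\Scal_{\mu,L}(U)$. We abbreviate $g:=|D|f$ and $\Lambda:=\max\{|\mu|,|L|\}$. If $\zeta$ is a unit speed geodesic in $U$ from $x$ to $z$, then
\begin{equation}\label{eq:taylor}
 \tfrac\mu2d(x,z)^2\le f(z)-f(x)-d(x,z)Df(x)[\zeta]\le\tfrac L2d(x,z)^2.
\end{equation}

\subsection{First variation}
\begin{lemma}[continuity of the steepness]\label{lm:cont}
Every point of $U$ has a neighborhood on which $f$ is Lipschitz and $g$ is bounded and uniformly continuous.
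\end{lemma}
\begin{proof}
Choose $r$ with $B_{2r}(x_0)\subset U$ and $|f-f(x_0)|\le1$ on this ball. Extending geodesics to length $r$ gives $g\le2/r+\Lambda r/2$ on $B_r(x_0)$. By \eqref{eq:taylor}, $f$ is Lipschitz there.

Let $x,y\in B_r(x_0)$, $\delta:=d(x,y)$ and $0<\ell\le r$. Following local geodesics of length $\ell$ from $y$, and then applying \eqref{eq:taylor} twice at $x$, we get
\[
 \ell g(y)-\tfrac\Lambda2\ell^2\le\sup_{B_\ell(y)}f-f(y)\le g(x)(\ell+2\delta)+\tfrac\Lambda2\bigl((\ell+\delta)^2+\delta^2\bigr).
\]
For small $\delta$, the choice $\ell=\sqrt\delta$ gives $g(y)\le g(x)+O(\sqrt\delta)$ uniformly.
\end{proof}

For a unit speed local geodesic $\eta$ starting at $x$, define the \emph{descent angle} $\alpha(\eta)\in[0,\pi]$ by $Df(x)[\eta]=-g(x)\cos\alpha(\eta)$. If $g(x)=0$, put $\alpha(\eta):=\pi$. For two such curves put
\[
 \theta(\eta,\zeta):=\min\{\alpha(\eta)+\alpha(\zeta),\pi\}.
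\]

\begin{lemma}[first variation]\label{lm:var}
Let $\eta$ be a unit speed local geodesic starting at $x\in U$, and let $\zeta$ be a unit speed geodesic from $x$ to $z\ne x$. Then
\[
 \limsup_{s\searrow0}\frac{d(\eta(s),z)-d(x,z)}s\le-\cos\theta(\eta,\zeta).
\]
\end{lemma}
\begin{proof}
The claim is trivial if $\theta(\eta,\zeta)=\pi$. Otherwise $g(x)>0$, and we can choose $\alpha>\alpha(\eta)$ and $\beta>\alpha(\zeta)$ with $\theta:=\alpha+\beta<\pi$. Put
\[
 \lambda:=\frac{\sin\alpha}{\sin\alpha+\sin\beta},\qquad
 A:=(1-\lambda)\cos\alpha+\lambda\cos\beta=\frac{\sin\theta}{\sin\alpha+\sin\beta}>0.
\]
Since $(1-\lambda)\sin\alpha=\lambda\sin\beta$, we have $A^2=1-2\lambda(1-\lambda)(1-\cos\theta)$.

Fix $c<2$. For small $r>0$ let $m_r:=(1-\lambda)\eta(r)\oplus\lambda\zeta(r)$ and $\rho_r:=d(\eta(r),\zeta(r))$. By smoothness along geodesics,
\begin{align*}
 f(x)-g(x)d(x,m_r)-O(r^2)&\le f(m_r)\\
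 &\le(1-\lambda)f(\eta(r))+\lambda f(\zeta(r))+O(r^2)\\
 &\le f(x)-g(x)Ar+O(r^2).
\end{align*}
Hence $d(x,m_r)\ge Ar-O(r^2)$. On the other hand, \eqref{eq:uc} gives $d(x,m_r)^2\le r^2-\frac c2\lambda(1-\lambda)\rho_r^2$. Therefore
\[
 \rho_r^2\le\tfrac4c(1-\cos\theta)r^2+O(r^3).
\]
Next apply \eqref{eq:uc} along $\eta|_{[0,r]}$ with $y=\zeta(r)$:
\[
 d(\eta(s),\zeta(r))^2\le r^2+\tfrac sr(\rho_r^2-r^2)-\tfrac c2s(r-s).
\]
Since $d(\eta(s),z)-d(x,z)\le d(\eta(s),\zeta(r))-r$, the upper limit in the statement is at most
\[
 \frac{\rho_r^2}{2r^2}-\frac12-\frac c4\le\frac2c(1-\cos\theta)-\frac12-\frac c4+O(r).
\]
Let $r\to0$, then $c\to2$, and then $\theta\to\theta(\eta,\zeta)$.
\end{proof}

The \emph{defect} of a local geodesic $y$ in $U$ with speed $\sigma\ge0$ is
\begin{equation}\label{eq:defect}
 e(\tau):=\sqrt{\sigma^2+g(y(\tau))^2+2(f\circ y)'(\tau)}.
\end{equation}
On a manifold this is $\|y'+\nabla f(y)\|$. In the notation of Theorem~\ref{th:BH}, $e^2=(\sigma+a)^2+b^2$.

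Let $\eta$ be the unit speed continuation of $y$ from $x=y(\tau)$. Then $e(\tau)$ is the distance between two plane vectors of lengths $\sigma$ and $g(x)$ that enclose the angle $\alpha(\eta)$. Given $\zeta$, reduce this angle to $\theta(\eta,\zeta)-\alpha(\zeta)$, which does not increase the distance. Projecting on a direction that makes the angles $\theta(\eta,\zeta)$ and $\alpha(\zeta)$ with the two vectors gives
\begin{equation}\label{eq:proj}
 -\sigma\cos\theta(\eta,\zeta)\le Df(x)[\zeta]+e(\tau).
\end{equation}

\subsection{Gradient curves in both time directions}
Gradient flows of semiconvex functions in CAT$(\kappa)$ spaces are well studied \cite{May,Lyt,GN}. We need a two-sided form of the evolution variational inequality of \cite{AGS}, with an error term. The construction below is the standard Euler approximation.

\begin{definition}[approximate gradient curves]
Let $e\ge0$ be a bounded measurable function. A Lipschitz curve $y$ in $U$ is a \emph{gradient curve with error $e$} if, for every $z\in U$, the function $\rho:=d(y(\cdot),z)$ satisfies almost everywhere
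\begin{equation}\label{eq:EVI}
 -\tfrac L2\rho^2-e\rho\le\tfrac12(\rho^2)'+f(y)-f(z)\le-\tfrac\mu2\rho^2+e\rho.
\end{equation}
A \emph{flow line} is a gradient curve $\omega$ with error $0$ whose speed is at most $g(\omega)$ and which satisfies $(f\circ\omega)'=-g(\omega)^2$.
\end{definition}

\begin{lemma}[comparison]\label{lm:comp}
\leavevmode
\begin{enumerate}[(i)]
\item A local geodesic in $U$, defined on a compact interval, is a gradient curve whose error is its defect.
\item If $y_1,y_2$ are gradient curves with errors $e_1,e_2$, then $\rho:=d(y_1,y_2)$ satisfies almost everywhere
\[
 -L\rho-e_1-e_2\le\rho'\le-\mu\rho+e_1+e_2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a constant curve the defect is $g$, and \eqref{eq:EVI} follows from \eqref{eq:taylor}. Otherwise consider a time at which $\rho'$ exists. If $\rho=0$ there is nothing to prove. If $\rho>0$, let $\zeta$ be a unit speed geodesic in $U$ from $y$ to $z$. Lemma~\ref{lm:var} and \eqref{eq:proj} give $\rho'\le Df(y)[\zeta]+e$. Multiplying by $\rho$ and using \eqref{eq:taylor} yields the upper bound in \eqref{eq:EVI}. The lower bound is the upper bound for $-f\in\Scal_{-L,-\mu}(U)$ and the reversed curve, which has the same defect.

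(ii) Integrate \eqref{eq:EVI} over $[\tau,\tau+\delta]$, once for $y_1$ with $z=y_2(\tau+\delta)$ and once for $y_2$ with $z=y_1(\tau)$. Add, divide by $\delta$ and let $\delta\searrow0$. The terms containing $f$ cancel. For almost every $\tau$ we obtain the claim multiplied by $\rho$. On $\{\rho=0\}$ we have $\rho'=0$ almost everywhere.
\end{proof}

\begin{lemma}[existence of flow lines]\label{lm:flow}
For $x_0\in U$ there are $r,\tau_0>0$ such that every $x\in B_r(x_0)$ lies on a unique flow line $\tau\mapsto\Phi_\tau x$, $|\tau|\le\tau_0$, with $\Phi_0x=x$. All these curves stay in one neighborhood as in Lemma~\ref{lm:cont}.
\end{lemma}
\begin{proof}
Let $B_{2r}(x_0)$ be as in Lemma~\ref{lm:cont}, with $g<\bar g$ on it, and put $\tau_0:=r/\bar g$. Build a polygon from $x$ with time step $\tau_0/j$. At a vertex $v$ choose $\eta$ with $Df(v)[\eta]\le-g(v)+1/j$, and follow it with speed $g(v)$. For negative times do the same for $-f$ and reverse the result.

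The polygon stays in $B_{2r}(x_0)$. On the piece belonging to $v$ we have $g=g(v)+o(1)$, and the time derivative of $f$ is $-g(v)^2+o(1)$, uniformly as $j\to\infty$. So the defects tend to $0$ uniformly. By Lemma~\ref{lm:comp} and Gronwall's inequality the polygons are uniformly Cauchy. The integrated forms of \eqref{eq:EVI}, of the speed bound and of the identity for the derivative of $f$ pass to the limit. Uniqueness follows from Lemma~\ref{lm:comp}(ii).
\end{proof}

\section{A Hessian along a geodesic}
On a manifold, the Hessian of $f$ is the rate at which the gradient flow contracts the metric. We use this as a definition on the surface swept out by a geodesic under the flow. The limits from positive and negative times each give only one inequality for the second derivative along the geodesic. The inequalities go in opposite directions, so a convex combination of the two limits has the correct value.

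\begin{proposition}\label{pr:hess}
Let $\gamma$ be a unit speed local geodesic in $U$, and put $a:=(f\circ\gamma)'$ and $N:=g(\gamma)^2$. Then $N$ is locally Lipschitz. For almost every $s$ there is a symmetric $2\times2$ matrix $H$ with
\[
 H^{11}=a',\qquad H^{12}=\tfrac12N',\qquad \mu Q\preceq H\preceq LQ,
 \quad\text{where } Q:=\begin{pmatrix}1&a\\a&N\end{pmatrix}.
\]
\end{proposition}
\begin{proof}
The statement is local. We may assume that $\gamma$ is a geodesic, defined on an open interval, in a ball $B_r(x_0)$ as in Lemma~\ref{lm:flow}. Put
\[
 \gamma_\tau(s):=\Phi_\tau\gamma(s),\qquad \varphi_\tau:=f\circ\gamma_\tau,\qquad N_\tau:=g(\gamma_\tau)^2.
\]
By Lemma~\ref{lm:comp}(ii), $\gamma_\tau$ is Lipschitz and its metric speed satisfies $v_\tau=1+O(\tau)$. For fixed $|\tau|<\tau_0$ and almost every $s$, both $v_\tau(s)$ and $\varphi_\tau'(s)$ exist. Define
\[
 Q_\tau:=\begin{pmatrix}v_\tau^2&\varphi_\tau'\\ \varphi_\tau'&N_\tau\end{pmatrix},\qquad\text{so that } Q_0=Q.
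\]

\emph{Step 1: $Q_\tau$ is the metric of the surface.} Fix such $\tau$ and $s$, let $\xi\in\bbR$, and put $z:=\gamma_\tau(s)$. For small $\delta>0$ and $|u|\le|\xi|\delta$, the point $\omega(u):=\gamma_{\tau-u}(s+\delta)$ is within $O(\delta)$ of $z$. By \eqref{eq:EVI} and the continuity of $g$,
\begin{align*}
 \frac{\mathrm d}{\mathrm du}d(\omega(u),z)^2&=2\bigl(f(\omega(u))-f(z)\bigr)+O(\delta^2)\\
 &=2\delta\varphi_\tau'(s)+2uN_\tau(s)+o(\delta).
\end{align*}
Integration from $0$ to $\xi\delta$ gives
\begin{equation}\label{eq:metric}
 \lim_{\delta\searrow0}\frac{d\bigl(\gamma_{\tau-\xi\delta}(s+\delta),\gamma_\tau(s)\bigr)^2}{\delta^2}
 =v_\tau^2+2\xi\varphi_\tau'+\xi^2N_\tau.
\end{equation}
As $\tau$ varies, the two points on the left move along flow lines. By Lemma~\ref{lm:comp}(ii), their squared distance lies between $\exp(-2L\tau)$ and $\exp(-2\mu\tau)$ times its value at $\tau=0$. The right side of \eqref{eq:metric} is the quadratic form $Q_\tau$ at $(1,\xi)$, and $\xi$ is arbitrary. Hence, for both signs of $\tau$, the matrix $H_\tau:=(Q-Q_\tau)/(2\tau)$ satisfies
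\[
 (\mu-O(|\tau|))Q\preceq H_\tau\preceq(L+O(|\tau|))Q\qquad\text{for almost every }s.
\]
In particular its entries are bounded in $L^\infty$. Let $H_+$ and $H_-$ be weak$^*$ limits along sequences $\tau\searrow0$ and $\tau\nearrow0$. Then $\mu Q\preceq H_\pm\preceq LQ$ almost everywhere.

\emph{Step 2: the off-diagonal entry.} The function $2H_\tau^{12}$ is the derivative in $s$ of
\[
 \frac{\varphi_0-\varphi_\tau}\tau=\frac1\tau\int_0^\tau N_u\,\mathrm du,
\]
which tends to $N$ uniformly. So $N$ is Lipschitz and $H_+^{12}=H_-^{12}=\frac12N'$.

\emph{Step 3: the first diagonal entry.} Fix $s_1<s_2$ and a small $\delta>0$. As $\tau\to0$, \eqref{eq:EVI} and \eqref{eq:taylor} give
\begin{align*}
 d(\gamma_\tau(s_2),\gamma(s_2+\delta))&=\delta+\tau a(s_2)+O(\delta|\tau|)+o(\tau),\\
 d(\gamma_\tau(s_1),\gamma(s_1-\delta))&=\delta-\tau a(s_1)+O(\delta|\tau|)+o(\tau).
\end{align*}
Since $\gamma$ is minimizing, these two distances and the length of $\gamma_\tau|_{[s_1,s_2]}$ add up to at least $s_2-s_1+2\delta$. Therefore
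\[
 \int_{s_1}^{s_2}(1-v_\tau)\,\mathrm ds\le\tau\bigl(a(s_2)-a(s_1)\bigr)+O(\delta|\tau|)+o(\tau).
\]
We have $H_\tau^{11}=(1-v_\tau)/\tau+O(\tau)$. Divide by $\tau$, pass to the two limits, and let $\delta\to0$. Since $s_1,s_2$ are arbitrary,
\[
 H_+^{11}\le a'\le H_-^{11}\qquad\text{almost everywhere}.
\]
At almost every $s$, a convex combination $H$ of $H_+(s)$ and $H_-(s)$ therefore has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BH}]
The function $b^2=N-a^2$ is locally Lipschitz. Put $w:=\frac12(b^2)'$. In the basis $(1,0)$, $(-a,1)$, the forms of Proposition~\ref{pr:hess} have the matrices
\[
 Q=\begin{pmatrix}1&0\\0&b^2\end{pmatrix},\qquad H=\begin{pmatrix}a'&w\\w&m\end{pmatrix}
\]
for some number $m$. The determinants of $H-\mu Q$ and $LQ-H$ are nonnegative, so
\[
 w^2\le(a'-\mu)(m-\mu b^2),\qquad w^2\le(L-a')(Lb^2-m).
\]
If $L=\mu$, then $w=0$. Otherwise multiply the first inequality by $L-a'$ and the second by $a'-\mu$, add, and divide by $L-\mu$. In both cases
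\[
 w^2\le(a'-\mu)(L-a')\,b^2.
\]
For $\delta>0$, the locally Lipschitz function $b_\delta:=\sqrt{b^2+\delta}$ thus satisfies
\[
 \Bigl(a'-\frac{L+\mu}2\Bigr)^2+(b_\delta')^2\le\Bigl(\frac{L-\mu}2\Bigr)^2
 \qquad\text{almost everywhere}.
\]
Integrating and letting $\delta\to0$ proves the Lipschitz bound. Part (i) follows because $g(\gamma)$ is the Euclidean norm of $(a,b)$ and $U$ is convex. Part (ii) follows by expanding the square.
\end{proof}

\section{Forward-backward method}
\subsection{Cubic growth of the model gap}
In this subsection the hypotheses of Theorem~\ref{th:FB} hold. By Theorem~\ref{th:BH}(i), $g$ is $L$-Lipschitz on $G$. Hence flow lines have bounded speed on bounded time intervals. By completeness and Lemma~\ref{lm:flow}, they extend to all times.

For $y\in G$ define
\[
 \Psi_y(z):=\frac1{2t}d(z,y)^2-f(z).
\]
This function is convex because $t\le1/L$. The backward step from $y$ minimizes $F+\Psi_y$. This view of the method as the minimization of a model is familiar; see \cite{LA}. Let $E_y(z)$ be the defect at time $0$ of the geodesic from $z$ to $y$ parametrized on $[0,t]$.

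\begin{lemma}[the two half steps]\label{lm:half}
Let $x=x^k$, $y=y^k$ and $x^+=x^{k+1}$. Then $x$ minimizes $\Psi_y$, and $|\nabla F|(x^+)\le E_y(x^+)$.
\end{lemma}
\begin{proof}
We claim that the one-sided derivative of $\Psi_y$ along every unit speed geodesic $\zeta$ from $x$ is at most $0$. This is clear if $g(x)=0$. Otherwise the geodesic from $x$ to $y$ has descent angle $0$. By Lemma~\ref{lm:var}, the derivative of $d(\cdot,y)$ along $\zeta$ is at most $Df(x)[\zeta]/g(x)$. The claim follows because $d(x,y)=tg(x)$.

Every geodesic from $x$ extends to a line through $x$. On this line $\Psi_y$ is convex, and its derivatives at $x$ in both directions are at most $0$. So both vanish, and $x$ is a minimizer.

Now let $z\in\dom h\setminus\{x^+\}$, and let $\zeta$ be the unit speed geodesic from $x^+$ to $z$. Suppose first that $\sigma:=d(x^+,y)/t>0$, and let $\eta$ be the unit speed geodesic from $x^+$ to $y$. Optimality of $x^+$ and Lemma~\ref{lm:var} show that the derivative of $h$ along $\zeta$ is at least $\sigma\cos\theta(\eta,\zeta)$. By \eqref{eq:proj}, the derivative of $F$ along $\zeta$ is at least $-E_y(x^+)$. This also holds if $\sigma=0$, since then the derivative of $h$ is nonnegative and $E_y(x^+)=g(x^+)$. Convexity of $h$ and \eqref{eq:taylor} now give
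\[
 F(z)\ge F(x^+)-E_y(x^+)d(x^+,z)-\tfrac L2d(x^+,z)^2,
\]
which proves the bound on the slope.
\end{proof}

With a lower curvature bound, $\Psi_y$ would be smooth on bounded sets, and $\Psi_y-\inf\Psi_y$ would dominate a multiple of $E_y^2$. The next proposition replaces this estimate. Its proof exchanges an initial piece of the geodesic from $z$ to $y$ for a flow line.

\begin{proposition}[cubic growth]\label{pr:cubic}
For all $y,z\in G$,
\[
 \Psi_y(z)-\inf\Psi_y\ge\frac1{60}\min\Bigl\{tE_y(z)^2,\ \frac{E_y(z)^3}{Lg(z)}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Let $\gamma:[0,t]\to G$ be the geodesic from $z$ to $y$, with speed $\sigma$ and defect $e$. We may assume $E:=e(0)>0$. Put
\[
 \Gamma:=g(z)+E,\qquad \tau_1:=\min\Bigl\{t,\frac E{5L\Gamma}\Bigr\}.
\]
By \eqref{eq:defect}, $\sigma\le\Gamma$. By Theorem~\ref{th:BH}(i), both $e$ and $g\circ\gamma$ are $L\sigma$-Lipschitz in time. Hence on $[0,\tau_1]$
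\[
 \tfrac45E\le e\le\tfrac65E,\qquad g(\gamma)\le\Gamma.
\]
Let $\omega$ be the flow line with $\omega(\tau_1)=\gamma(\tau_1)$. Since $L\tau_1\le1/5$, Lemma~\ref{lm:comp} and Gronwall's inequality, applied backward in time, give
\[
 d(\omega(\tau),\gamma(\tau))\le\tfrac65\exp(\tfrac15)E(\tau_1-\tau)\le\tfrac32E(\tau_1-\tau)
 \qquad(0\le\tau\le\tau_1).
\]
As $g$ is $L$-Lipschitz, it follows that
\begin{equation}\label{eq:gdiff}
 g(\gamma)^2-g(\omega)^2\le2g(\gamma)L\,d(\omega,\gamma)\le3L\Gamma E(\tau_1-\tau).
\end{equation}

For every Lipschitz curve $\beta:[0,t]\to G$ ending at $y$, the Cauchy--Schwarz inequality gives
\[
 \Psi_y(\beta(0))+f(y)\le\int_0^t\Bigl(\tfrac12|\beta'|^2+(f\circ\beta)'\Bigr)\mathrm d\tau,
\]
with equality for $\beta=\gamma$. The integrand equals $\frac12(e^2-g(\gamma)^2)$ along $\gamma$, and it is at most $-\frac12g(\omega)^2$ along $\omega$. Let $\beta$ follow $\omega$ on $[0,\tau_1]$ and $\gamma$ afterwards. Using \eqref{eq:gdiff}, we get
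\begin{align*}
 \Psi_y(z)-\Psi_y(\omega(0))&\ge\frac12\int_0^{\tau_1}\bigl(e^2-g(\gamma)^2+g(\omega)^2\bigr)\mathrm d\tau\\
 &\ge\frac8{25}E^2\tau_1-\frac34L\Gamma E\tau_1^2
 \ge\Bigl(\frac8{25}-\frac3{20}\Bigr)E^2\tau_1\ge\frac16E^2\tau_1.
\end{align*}
If $E\ge g(z)$, then $\tau_1\ge t/10$ because $t\le1/L$. Otherwise $\tau_1\ge\min\{t,E/(10Lg(z))\}$. The claim follows in both cases.
\end{proof}

\subsection{Proofs of the convergence theorems}
\begin{proof}[Proof of Theorem~\ref{th:FB}]
The point $x^{k+1}$ minimizes $F+\Psi_{y^k}$, and $x^k$ minimizes $\Psi_{y^k}$. Therefore
\[
 F(x^k)-F(x^{k+1})\ge\Psi_{y^k}(x^{k+1})-\min\Psi_{y^k}.
\]
Proposition~\ref{pr:cubic} and the slope bound in Lemma~\ref{lm:half} give \eqref{eq:cubic}. Part (i) follows by summation.

For (ii) and (iii), fix $\delta>0$. The indices $j$ with $\Delta_j\in(\delta,2\delta]$ are consecutive, and the total decrease between them is less than $\delta$. If $S_j\ge S>0$ for all these indices, then by \eqref{eq:cubic} their number is at most
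\[
 1+60\,\delta\Bigl(\frac1{tS^2}+\frac{LM}{S^3}\Bigr).
\]
In case (ii), convexity gives $S_j\ge\Delta_j/D$, so we may take $S=\delta/D$. In case (iii) we may take $S=\sqrt{2\nu\delta}$. Summing over $\delta=2^i\eps$, $0\le i<n$, bounds the number of indices with $\Delta_j>\eps$ by the stated expressions.
\end{proof}

The next proof uses a potential function of the type known in Euclidean space \cite{TB}. That a gradient step does not increase the gradient norm was shown on Hadamard manifolds in \cite{HS}. Here the decrease of the steepness pays for the defect of the step.

\begin{proof}[Proof of Theorem~\ref{th:SD}]
Replacing $f$ by $tf$, we may assume $t=1$ and $L<2$. Write $g_k:=g(x^k)$, $\Delta_k:=f(x^k)-f(x^*)$ and $R_k:=d(x^k,x^*)$.

\emph{One step.} Let $y:[0,1]\to G$ be the local geodesic of speed $g_k$ that leads from $x^k$ to $x^{k+1}$. As long as it stays in $U$, we have $f(y(\tau))\le f(x^k)-\tau(1-L\tau/2)g_k^2$. By induction it never leaves the closed set $\{f\le f(x^0)\}\subset U$.

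The function $\delta(\tau):=(f\circ y)'(\tau)+g_k^2$ is nondecreasing and vanishes at $0$. At the start of the step $a=-g_k$ and $b=0$. So Theorem~\ref{th:BH}(ii) says that the defect satisfies $e(\tau)^2\le L\tau\delta(\tau)$. By \eqref{eq:defect}, $g_{k+1}^2=e(1)^2+g_k^2-2\delta(1)$. With $\delta_k:=\delta(1)$ and $I_k:=\int_0^1e$ we obtain
\begin{equation}\label{eq:onestep}
 g_{k+1}^2\le g_k^2-(2-L)\delta_k,\qquad
 \Delta_{k+1}\le\Delta_k-g_k^2+\delta_k,\qquad
 I_k^2\le\tfrac49L\delta_k.
\end{equation}
Apply \eqref{eq:EVI} with $z=x^*$. It first gives $d(y(\tau),x^*)\le R_k+\int_0^\tau e$. Inserting this bound and $f(y(\tau))-f(x^*)\ge\Delta_k-\tau g_k^2$, and integrating, gives
\begin{equation}\label{eq:dist}
 R_{k+1}^2\le(R_k+I_k)^2-2\Delta_k+g_k^2.
\end{equation}

\emph{The potential.} Let $V_k$ be the left side of \eqref{eq:SD}. We have $T_{k+1}=T_k+1$ and $(2-L)T_{k+1}=(2-L)(k+1)+2$. Combining \eqref{eq:onestep} and \eqref{eq:dist} yields
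\begin{gather*}
 V_{k+1}\le(R_k+I_k)^2-\frac{I_k^2}{q_k}+2T_k\Delta_k+T_k^2g_k^2,\\
 \text{where}\quad q_k:=\frac{4L}{9(k+1)\bigl((2-L)(k+1)+2\bigr)}<\frac49.
\end{gather*}
Since $(R+I)^2\le R^2/(1-q)+I^2/q$ for $q\in(0,1)$, we get $V_{k+1}\le V_k/(1-q_k)$. The sequence $(q_k)$ is summable. Moreover $g(x^*)=0$, so $\Delta_0\le LR_0^2/2$ by \eqref{eq:taylor} and $g_0\le LR_0$ by Theorem~\ref{th:BH}(i). Thus $V_0\le(1+LT_0+L^2T_0^2)R_0^2$, which proves \eqref{eq:SD}. If $L\le1$, then $V_0\le7R_0^2$ and
\[
 \sum_{k\ge0}q_k\le\frac49\sum_{k\ge0}\frac1{(k+1)(k+3)}=\frac13,
\]
which gives $C=21/2$.

\emph{The iterates.} By \eqref{eq:onestep} and \eqref{eq:SD}, $\sum_{k\ge j}I_k^2=O(g_j^2)=O(j^{-2})$. Hence $\sum_{j\le k<2j}I_k=O(j^{-1/2})$, and $\sum_kI_k<\infty$. For every minimizer $z$ we have $d(x^{k+1},z)\le d(x^k,z)+I_k$, so $d(x^k,z)$ converges.

If $G$ is boundedly compact, the sequence has a cluster point. It is a minimizer by \eqref{eq:SD}, and hence it is the limit.

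In a Hadamard space every bounded sequence has a unique asymptotic center. This center lies in every closed convex set that contains a tail of the sequence, because projections onto such sets are nonexpansive \cite{Bac}. Applied to the level sets of $f$, this shows that the center of every subsequence of $(x^k)$ is a minimizer. If $z,z'$ are two such centers, their minimality gives $\lim d(x^k,z)=\lim d(x^k,z')$. By uniqueness, $z=z'$.
\end{proof}

\section{Examples}
\subsection{Slow splitting on Hadamard manifolds}
The construction starts from a curved flow line of $f$. The forward step leaves it along a tangent and enters a region where motion in a third direction is very expensive. The backward step can then make little progress in that direction.

For $z=(p,q)\in\bbR^2$ put
\[
 f(z):=\tfrac12p^2+q^2,\qquad \chi(z):=p^2-q,\qquad\text{so that}\quad\langle\nabla\chi,\nabla f\rangle=2\chi.
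\]
Let $\psi$ be the convolution of $s\mapsto\max\{1,s\}$ with a smooth even probability density supported in $[-1,1]$. It is smooth and convex, it equals $1$ on $(-\infty,0]$, and it satisfies $\psi(s)\ge\max\{1,s\}$ and $0\le\psi'\le1$. In particular $0\le s\psi'(s)\le\psi(s)$.

For $\eps>0$ let $G_\eps$ be $\bbR^2\times\bbR$ with the Riemannian metric
\[
 \mathrm dp^2+\mathrm dq^2+W(z)^2\,\mathrm du^2,\qquad W:=\psi(\eps^{-5}\chi).
\]
We use three standard facts on warped products \cite[Section 7]{BO}. First, $G_\eps$ is a Hadamard manifold, because $W$ is smooth, positive and convex. Second, the planes $u=\mathrm{const}$ are totally geodesic. Third, the Hessian of a function of $z$ is block diagonal, with its Euclidean Hessian as one block and the eigenvalue $\langle\nabla W,\nabla f\rangle/W$ in the $u$-direction.

Here this eigenvalue is $2s\psi'(s)/\psi(s)\in[0,2]$, with $s=\eps^{-5}\chi$. So $f\in\Scal_{0,2}(G_\eps)$ for every $\eps$, and the forward step is
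\[
 (z,u)\mapsto(z-t\nabla f(z),u).
\]
The metric dominates the Euclidean metric and agrees with it on the Euclidean convex set $\{\chi\le0\}\times\bbR$. Hence straight segments in this set are geodesics.

\begin{lemma}[cost of the third direction]\label{lm:cost}
There is an absolute constant $A$ with the following property. Let $0<\eps\le A^{-1/2}$ and $0<t\le1$. Let $z=(p,q)$ satisfy $1\le p\le2$ and $-\eps^2\le\chi(z)\le0$, and put $z':=z-t\nabla f(z)$. Then in $G_\eps$
\[
 d\bigl((z,u+s),(z',u)\bigr)\ge|z-z'|+5\eps|s|\qquad\text{whenever }|s|\ge A\eps^2.
\]
\end{lemma}
\begin{proof}
Let $A\ge344$. We may take $u=0$. The left side is convex and even in $s$, and it equals $|z-z'|$ at $s=0$. So it suffices to treat $s=A\eps^2\le1$.

Since $|\nabla f(z)|\le11$, the geodesic from $(z,s)$ to $(z',0)$ has length at most $12$. Let $(z_1,u_1)$ be its last point with $\chi\le\eps^2$. After this point $W\ge\eps^{-3}$, so $|u_1|\le12\eps^3\le s/2$. With $\ell:=|z_1-z|$ we get
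\begin{equation}\label{eq:excess}
 d\bigl((z,s),(z',0)\bigr)-|z-z'|\ge\Bigl(\sqrt{\ell^2+s^2/4}-\ell\Bigr)+X(z_1),
\end{equation}
where $X(v):=|v-z|+|v-z'|-|z-z'|\ge0$. If $\ell\le\sqrt s$, the first term on the right is at least $s^{3/2}/10$.

If $\ell>\sqrt s$, let $v$ be the point of the segment $[z,z_1]$ at distance $\sqrt s$ from $z$. By convexity, $\chi(v)\le\eps^2$ and $X(v)\le X(z_1)$. Write $v-z=(\xi_1,\xi_2)$ and $m:=\xi_2-2p\xi_1$. Then $|m|\le5$ and $\xi_1^2-m=\chi(v)-\chi(z)\le2\eps^2$. Hence
\[
 s=\xi_1^2+\xi_2^2\le33\xi_1^2+2m^2\le43|m|+66\eps^2,
\]
and so $|m|\ge s/86$. The line through $z$ and $z'$ has slope $2q/p$, which is within $2\eps^2$ of $2p$ and at most $6$. The distance $r$ from $v$ to this line therefore satisfies
\[
 r\ge\frac{|m|-2\eps^2}7\ge\frac s{1204}.
\]
Projecting $v$ on the line gives $X(v)\ge r^2/(2\sqrt s)$.

In both cases the right side of \eqref{eq:excess} is at least $c_1s^{3/2}=c_1\sqrt A\,\eps s$, with $c_1:=1/(2\cdot1204^2)$. It remains to choose $A\ge25/c_1^2$.
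\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take $c_0:=1/(2A)$, let $\eps$ be small, and denote by $u_k$ the third coordinate of $x^k$.

(ii) In $G_\eps$, let $h$ be the indicator of the set of points $(z(u),u)$, $0\le u\le1$, where
\[
 z(u):=(1,1)+\eps u\,(1,2+\eps).
\]
We have $\chi(z(u))=-\eps^2u(1-u)$. So this set is a geodesic segment of length at most $2$, and Lemma~\ref{lm:cost} applies at each of its points. The map $u\mapsto z(u)$ is $4\eps$-Lipschitz. Hence a point of the segment with parameter $u_k+s$, $|s|\ge A\eps^2$, has distance at least $d(x^k,y^k)+\eps|s|$ from $y^k$. It cannot be the projection of $y^k$, and so
\begin{equation}\label{eq:slow}
 |u_{k+1}-u_k|<A\eps^2.
\end{equation}
By convexity, $f(z(u))-f(z(0))\ge5\eps u$. Start at $u_0=1$, so that $\Delta_0\le44\eps\le1$. For $k\le c_0\eps^{-2}$ we have $u_k\ge1/2$, and therefore $\Delta_k>\eps$.

For the other two parts, let $h((1,1),u):=h_0(u)$ with $h_0:\bbR\to\bbR$ convex, and let $h:=+\infty$ off this geodesic line. On the line $f$ is constant and $d(x^k,y^k)=\sqrt5\,t$. Put $s:=u_{k+1}-u_k$. If $|s|\ge A\eps^2$, then optimality of $x^{k+1}$ and Lemma~\ref{lm:cost} give
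\[
 h_0(u_k)-h_0(u_{k+1})\ge\frac{d(x^{k+1},y^k)^2-d(x^k,y^k)^2}{2t}\ge5\sqrt5\,\eps|s|.
\]
Thus \eqref{eq:slow} holds whenever $h_0$ has a subgradient of modulus at most $4\eps$ at $u_k$.

(i) Take $h_0(u):=2\eps|u|$ and $u_0:=1/(2\eps)$, so that $\Delta_0=1$. For $k\le c_0\eps^{-3}$ we have $u_k>0$, and hence $S_k=2\eps$.

(iii) Use the same construction with $\sqrt\eps$ in place of $\eps$. Take $h_0(u):=u^2/2$ and $u_0:=4\sqrt\eps$. Then $F$ is $1$-strongly convex, $S_k^2=2\Delta_k$, and $\Delta_0=8\eps\le1$. The values $h_0(u_k)$ do not increase, so $|u_k|\le4\sqrt\eps$ and $|u_{k+1}-u_k|<A\eps$. For $k\le c_0\eps^{-1/2}$ we have $u_k\ge2\sqrt\eps$, and hence $\Delta_k\ge2\eps$.
\end{proof}

\subsection{Smooth terms on singular spaces}
The classes $\Scal_{\mu,L}$ contain nonconstant functions on spaces that have no lower curvature bound. On a CAT$(0)$ Euclidean cone with apex $o$, such as tree space, $\frac12d(o,\cdot)^2$ belongs to $\Scal_{1,1}$. On a tripod with infinite legs, a continuous function belongs to $\Scal_{-L,L}$ if on each leg its derivative is $L$-Lipschitz and vanishes at the branch point. The vanishing is necessary \cite[Proposition 5.1]{LPY}. No such restriction applies to $h$. Theorem~\ref{th:FB} therefore covers objectives that contain Fr\'echet functions, and iterates that cross branch points.

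The results have the following limits. Curvature does not appear in the estimates, but it can affect the constant $L$ of a given function. Theorem~\ref{th:sharp} concerns Algorithm~\ref{alg:FB} only. We do not know whether another method built from forward and backward steps recovers the Euclidean rates. We also do not know whether $D$ in Theorem~\ref{th:FB}(ii) can be replaced by the initial distance to a minimizer, as it can in Theorem~\ref{th:SD}.

\end{document}
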